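\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\Reff}{R_{\mathrm{eff}}}
\newcommand{\subj}{\text{subj.\ to}}

\title{Optimal Step-Sizes for Duality-Based Distributed Optimization\\
with Coupling Constraints: From $1/\sqrt T$ to $1/T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

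\begin{document}
\maketitle

\begin{abstract}
This paper deals with networks of agents that minimize a separable convex cost
under local constraints and $S$ coupling inequalities. Notarnicola and
Notarstefano showed that their algorithm RSDD converges in cost for diminishing,
square-summable step-sizes. RSDD is a subgradient method, and the best available
guarantee after $T$ iterations has order $1/\sqrt T$. We prove that, with a
different predetermined step-size, the last iterate of the same algorithm has
cost error and constraint violation $O(1/T)$. This holds under the original
assumptions on the problem when $S=1$. For every $S$, it holds for a class of
linearly constrained problems that includes monotropic programs. No smoothness,
strong convexity or error bound is required. The proof constructs a Lyapunov
function that is insensitive to the chattering of the iterates. We also prove
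that no step-size sequence improves on $1/T$, and that for general problems with
$S\ge2$ the optimal rate is $1/\sqrt T$. One step-size rule attains both optimal
rates.
\end{abstract}

\section{Introduction}

Many network control problems ask a group of agents to share limited resources.
Each agent has its own cost and constraint set, and a few inequalities tie all
the decisions together. Economic dispatch, bandwidth allocation and the charging
of vehicle fleets have this form. A natural way to solve such problems is to give
each agent a share of the resources and to let neighbors trade shares according
to their marginal prices.

\citet{nn17} derive a scheme of this kind by relaxation and duality, the
Relaxation and Successive Distributed Decomposition method (RSDD). Their main
theorem states that the penalized cost converges to the optimal one if the
step-sizes are square-summable but not summable. Proofs and a primal recovery
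result appear in \citep{nn20}. \citet{camisa21} extend the scheme to random
graphs and bound the best cost found in $T$ iterations; with a tuned constant
step-size their bound has order $1/\sqrt T$. \citet{liu24} analyze a related
violation-free scheme, and need strong convexity to accelerate it. Since RSDD is
a subgradient method, the step-sizes of \citet{jain21} and \citet{zg25} give
order $1/\sqrt T$ for its last iterate too. To our knowledge this is the best
guarantee for RSDD under the original assumptions, even with one coupling
constraint. The role of the dimension in last-iterate bounds is studied by
\citet{beretta26}. If the objective grows like the $r$-th power of the distance
to its minimizers, subgradient methods reach order $T^{-r'/2}$, where
$r'=r/(r-1)$, up to logarithms \citep{yang18,jm20}; see \citep{wang25} for lower
bounds. Rates of order $1/T$ are known, under various assumptions, for other
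distributed algorithms, which rely on proximal or augmented Lagrangian terms
\citep{nedic18,wu23,qiu25}. For smooth functions, \citet{ap25} accelerate
gradient descent through the step-sizes alone.

The contribution of this paper is to determine the best rate that RSDD itself can
achieve. First, we show that a predetermined step-size gives a last-iterate error
$O(1/T)$ on every problem that we call conformal. All convex problems with one
coupling constraint are conformal, and for them the constant is explicit and
polynomial in the network size. With any number of coupling constraints, the
class includes linear, convex quadratic and monotropic programs. Second, under
growth of order $r$ we obtain $O((\ln T/T)^{r'})$, which doubles the exponent
quoted above. Third, we prove that these exponents are optimal over all step-size
sequences. We also show that the step-sizes allowed in \citep{nn17} cannot beat
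$1/\sqrt T$, and that without conformality no step-sizes can, as soon as there
are two coupling constraints.

The key step is to minimize the objective over a small convex set placed around
the current iterate. If the set has the right shape, the resulting value
decreases as it would for a proximal point method. The argument is inspired by
the perceptron cycling theorem \citep{block70}, which underlies the $1/T$ moment
error of herding \citep{gelfand10}, and by proximity theorems for separable convex
programs \citep{hs90}. It uses elementary vectors \citep{rock69}, the finite
length of sequences of projections \citep{gt19}, and a variant of the random walk
potential of \citet{ctw93}.

Section~\ref{sec:setup} recalls the problem and the algorithm.
Section~\ref{sec:towards} explains why the usual analysis stops at $1/\sqrt T$.
Section~\ref{sec:main} constructs the Lyapunov function and proves the main
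result, Theorem~\ref{thm:main}. Section~\ref{sec:lower} gives the examples that
establish its optimality.

\section{Problem Set-up and Preliminaries}\label{sec:setup}

We first describe the problem and the algorithm, and then collect the facts on
duality and subgradients that we need. We write $\|\cdot\|$ for the Euclidean
norm and $[\cdot]_+$ for the componentwise positive part.

\subsection{Distributed set-up and the RSDD algorithm}

The agents have to solve
\begin{equation}\label{eq:primal}
\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)
\qquad\subj\quad \sum_{i=1}^N g_i(x_i)\preceq0,
\end{equation}
where $f_i:\real^{n_i}\to\real$ and $g_i:\real^{n_i}\to\real^S$. The next two
assumptions are those of \citet{nn17}, and they hold throughout.

\begin{assumption}\label{ass:convex}
The functions $f_i$ and the components of the $g_i$ are convex. The sets $X_i$
are nonempty, convex and compact.
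\end{assumption}

\begin{assumption}\label{ass:slater}
Some points $\bar x_i\in X_i$ satisfy $\sum_i g_i(\bar x_i)\prec0$.
\end{assumption}

Let $f^\star$ be the optimal cost and
$q_i(\mu)=\min_{x\in X_i}\big(f_i(x)+\mu^\top g_i(x)\big)$. By strong duality
there is $\mu^\star\succeq0$ with $\sum_i q_i(\mu^\star)=f^\star$. As in
\citep{nn17}, we fix $M>\|\mu^\star\|_\infty$.

The $N\ge2$ agents communicate over a connected undirected graph $\GG$. Its edge
set $\EE$ contains both $(i,j)$ and $(j,i)$ for each link. Node $i$ has neighbor
set $\nbrs_i$ and degree $d_i$, so $|\EE|=\sum_i d_i$. We denote the Laplacian by
$L$ and its smallest positive eigenvalue by $\omega$. The vectors
$\lambda_{ij}^0\in\real^S$, $(i,j)\in\EE$, are arbitrary, and $\gamma_t\ge0$ is
the step-size.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Distributed Algorithm RSDD} \citep{nn17}. Node $i$, time $t\ge0$.

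\smallskip
\textbf{Gather} $\lambda_{ji}^t$ from $j\in\nbrs_i$ and set
$y_i^t=\sum_{j\in\nbrs_i}(\lambda_{ij}^t-\lambda_{ji}^t)$.

\textbf{Compute} any primal-dual optimal pair $((x_i^t,\rho_i^t),\mu_i^t)$ of
\begin{equation}\label{eq:local}
\min_{x_i\in X_i,\ \rho_i\succeq0}\ f_i(x_i)+M\1^\top\rho_i
\qquad\subj\quad g_i(x_i)+y_i^t\preceq\rho_i .
\end{equation}
\textbf{Gather} $\mu_j^t$ from $j\in\nbrs_i$ and \textbf{update}
$\lambda_{ij}^{t+1}=\lambda_{ij}^t-\gamma_t(\mu_i^t-\mu_j^t)$.
\end{minipage}}
\end{center}

The error at time $t$ is
\[
e_t=\sum_{i=1}^N\big(f_i(x_i^t)+M\1^\top\rho_i^t\big)-f^\star .
\]
Theorem~4.7 of \citet{nn17} states that $e_t\to0$ if $\sum_t\gamma_t=\infty$ and
$\sum_t\gamma_t^2<\infty$.

\subsection{Preliminaries on duality and subgradients}

Let $p_i(y)$ be the optimal cost of \eqref{eq:local} with $y$ in place of
$y_i^t$. The minimax theorem gives
\begin{equation}\label{eq:p}
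p_i(y)=\min_{x\in X_i}\max_{\mu\in[0,M]^S}\big(f_i(x)+\mu^\top(g_i(x)+y)\big)
=\max_{\mu\in[0,M]^S}\big(q_i(\mu)+\mu^\top y\big).
\end{equation}
Stack the $\lambda_{ij}$ into $\Lambda\in\real^{S|\EE|}$. Put
$\Pi_i\Lambda=\sum_{j\in\nbrs_i}(\lambda_{ij}-\lambda_{ji})$ and let $\Pi$ be the
matrix with block rows $\Pi_i$. Then $(\Pi^\top\mu)_{ij}=\mu_i-\mu_j$ and
$\Pi\Pi^\top=2L\otimes I_S$, so the range of $\Pi$ is $\{y:\sum_i y_i=0\}$. Define
\[
\eta(\Lambda)=\sum_{i=1}^N p_i(\Pi_i\Lambda)-f^\star,
\]
and let $\delta(\Lambda)$ be the distance from $\Lambda$ to the set of minimizers
of $\eta$. Our bounds use the quantities
\[
G=M\sqrt{S|\EE|},\qquad W=\sum_{i=1}^N\max_{X_i}\|g_i\|_1,\qquad
D(e)=\frac{4W+2e/M}{\sqrt{2\omega}},\qquad D_0=D(e_0).
\]
Part (i) of the next lemma is the interpretation of RSDD given in \citep{nn17}.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}
\item[(i)] We have $\partial p_i(y)\subseteq[0,M]^S$ and
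$\partial\eta(\Lambda)=\{\Pi^\top\mu:\mu_i\in\partial p_i(\Pi_i\Lambda)\}$, and
$\eta$ is convex and $G$-Lipschitz. The runs of RSDD are exactly the sequences
\[
\Lambda^{t+1}=\Lambda^t-\gamma_t\Pi^\top\mu^t,\qquad
\mu_i^t\in\partial p_i(\Pi_i\Lambda^t),
\]
and $e_t=\eta(\Lambda^t)$.
\item[(ii)] We have $\min\eta=0$ and $\delta(\Lambda)\le D(\eta(\Lambda))$ for
all $\Lambda$.
\item[(iii)] For all $t$,
\[
\Big|\sum_i f_i(x_i^t)-f^\star\Big|\le\frac{M e_t}{M-\|\mu^\star\|_\infty},
\qquad
\Big\|\Big[\sum_i g_i(x_i^t)\Big]_+\Big\|_1\le\frac{e_t}{M-\|\mu^\star\|_\infty}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The last problem in \eqref{eq:p} is the dual of \eqref{eq:local}. Since $q_i$
is concave and continuous, its set of maximizers is $\partial p_i(y)$. The rest
follows from the chain rule, as every entry of $\Pi^\top\mu$ lies in $[-M,M]$.

(ii) Taking $\mu=\mu^\star$ in \eqref{eq:p} gives $\eta\ge0$. Let $x^\star$ solve
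\eqref{eq:primal}. The vectors $\frac1N\sum_j g_j(x_j^\star)-g_i(x_i^\star)$ sum
to zero, so they equal $\Pi_i\Lambda^\star$ for some $\Lambda^\star$. For these
vectors $(x_i^\star,0)$ is feasible in \eqref{eq:local}, and hence
$\eta(\Lambda^\star)=0$.

Given $y=\Pi\Lambda$, choose $\mu_i\in\{0,M\}^S$ with
$\mu_i^\top y_i=M\|[y_i]_+\|_1$. We have
$q_i(\mu_i)\ge q_i(\mu^\star)-M\max_{X_i}\|g_i\|_1$ and $\sum_i y_i=0$.
Therefore $\eta(\Lambda)\ge\frac M2\|\Pi\Lambda\|_1-MW$. Applying this to
$\Lambda$ and $\Lambda^\star$ yields
$\|\Pi(\Lambda-\Lambda^\star)\|\le4W+2\eta(\Lambda)/M$. The claim follows because
all points of $\Lambda^\star+\ker\Pi$ are minimizers and the smallest positive
singular value of $\Pi$ is $\sqrt{2\omega}$.

(iii) Put $\varrho=\sum_i\1^\top\rho_i^t$. Summing the local constraints gives
$\sum_i g_i(x_i^t)\preceq\sum_i\rho_i^t$, so the violation is at most $\varrho$.
From $\sum_i q_i(\mu^\star)=f^\star$ we get
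$-\|\mu^\star\|_\infty\varrho\le\sum_i f_i(x_i^t)-f^\star=e_t-M\varrho$. Thus
$\varrho\le e_t/(M-\|\mu^\star\|_\infty)$, and both bounds follow.
\end{proof}

By part (iii) it is enough to bound $e_t$. We will use the following known result.

\begin{proposition}[{\citealp[Theorem~5.1]{zg25}}]\label{prop:zg}
Let $\phi$ be convex with subgradients of norm at most $B$, and let $z^0$ lie
within distance $R$ of a minimizer. Then $n$ subgradient steps with step-sizes
$\frac{R(n-k)}{B(n+1)^{3/2}}$, $k=0,\dots,n-1$, give
$\phi(z^n)-\min\phi\le BR/\sqrt{n+1}$.
\end{proposition}

\section{Towards a Faster Convergence Rate}\label{sec:towards}

Here we try the usual Lyapunov function, the distance to the minimizers. It shows
that long steps are safe, but it cannot show that they are useful.

\subsection{A first estimate}

Expanding the square and using the subgradient inequality, we obtain
\begin{equation}\label{eq:fejer}
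\delta(\Lambda^{t+1})^2\le\delta(\Lambda^t)^2-2\gamma_te_t+\gamma_t^2G^2 .
\end{equation}

\begin{lemma}\label{lem:bounded}
Suppose that $\gamma_t\le\bg$ for all $t$, and let
$R=\max\{D_0,\ D(\bg G^2/2)+\bg G\}$. Then $\delta(\Lambda^t)\le R$ and
$e_t\le GR$ for all $t$.
\end{lemma}

\begin{proof}
We have $\delta(\Lambda^0)\le D_0$. If $e_t\ge\bg G^2/2$, then
$\delta(\Lambda^{t+1})\le\delta(\Lambda^t)$ by \eqref{eq:fejer}. Otherwise
$\delta(\Lambda^t)\le D(\bg G^2/2)$, and the step has length at most $\bg G$.
Finally, $e_t\le G\delta(\Lambda^t)$.
\end{proof}

\subsection{Tentative use of long steps}

Summing \eqref{eq:fejer} bounds the best of the first $T$ errors by
$(D_0^2+G^2\sum_t\gamma_t^2)/(2\sum_t\gamma_t)$, which is never smaller than
$GD_0/\sqrt T$. An error $O(1/T)$ requires $\sum_{t<T}\gamma_t$ to be of order $T$
at least (Theorem~\ref{thm:lower}(i)). For such steps this bound does not even
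tend to zero.

The estimate charges $\gamma_t^2G^2$ at every iteration, and this can be
pessimistic. Take constant steps $\gamma$ on the function
$|\xi|+\epsilon\zeta$ of two variables. The coordinate $\xi$ ends up chattering in
$[-\gamma,\gamma]$, while $\zeta$ decreases undisturbed. The minimum of the
function over a square of half-side $\gamma$ centered at the iterate does not see
the chattering, and it decreases at each step. With a disc in place of the square,
the minimum would still depend on $\xi$. Our task is to find the set that plays
the role of the square for $\eta$.

\section{RSDD with Annealed Step-Sizes}\label{sec:main}

In this section we identify the problems for which such a set can be built. We
then derive the Lyapunov function and prove the convergence rates.

\subsection{Conformal problems}

\begin{definition}\label{def:conformal}
A convex function $\phi:\real^n\to\real$ is \emph{conformal} if there is a finite
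set $\CC\subset\real^n\setminus\{0\}$ of \emph{directions} such that
\[
s-s'\in\operatorname{cone}\{c\in\CC: c^\top(z-z')\ge0\}
\qquad\text{for all } z,z',\ s\in\partial\phi(z),\ s'\in\partial\phi(z').
\]
Here $\operatorname{cone}$ is the set of nonnegative combinations, including $0$.
Problem \eqref{eq:primal} is \emph{conformal} if every $p_i$ is. In that case
$\CC_i$ denotes a set of directions of $p_i$, scaled so that $\|c\|_1=1$.
\end{definition}

\begin{lemma}\label{lem:class}
The function $p_i$ is conformal in each of the following cases.
\begin{enumerate}
\item[(a)] $S=1$. One can take $\CC_i=\{-1,1\}$.
\item[(b)] $X_i$ is a polytope, $g_i$ is affine, and $f_i$ is a finite sum
$\sum_k\phi_k(H_kx)$, where each $\phi_k$ is a real-valued convex function that is
univariate, or polyhedral, or strongly convex with Lipschitz gradient.
\end{enumerate}
If in (b) all $\phi_k$ are univariate (the monotropic case), then $\CC_i$ depends
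only on the $H_k$ and on the coefficient matrices of $X_i$ and $g_i$.
\end{lemma}

\begin{proof}
By monotonicity of the subdifferential, every univariate convex function is
conformal with directions $\pm1$. This proves (a).

For (b), we first check the other two types of $\phi_k$. Let
$\phi(z)=\max_j(a_j^\top z+b_j)$. Write $s=\sum_j\alpha_ja_j$ and
$s'=\sum_l\alpha'_la_l$ as convex combinations of the slopes active at $z$ and
$z'$. Then $s-s'=\sum_{j,l}\alpha_j\alpha'_l(a_j-a_l)$, and
$(a_j-a_l)^\top(z-z')\ge0$ for each pair that occurs.

If $\phi$ is strongly convex with Lipschitz gradient, there is $\theta>0$ such
that $(s-s')^\top(z-z')\ge\theta\|s-s'\|\|z-z'\|$. Cover the space by finitely
many finitely generated cones, in each of which any two unit vectors are within
distance $\theta$. Let $\CC$ consist of their unit generators. If $s\ne s'$, every
generator $c$ of a cone containing $s-s'$ satisfies $c^\top(z-z')\ge0$.

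By the sum and chain rules, $f_i$ is conformal. Its directions are the nonzero
vectors $H_k^\top c$, with $c$ a direction of $\phi_k$. Let $H$ have these vectors
as rows, and write $X_i=\{x:Fx\preceq u\}$ and $g_i(x)=Ax-b$.

Let $\mu\in\partial p_i(y)$, and let $(x,\mu)$ be a saddle point in \eqref{eq:p}.
There are $s\in\partial f_i(x)$ and $\beta\succeq0$ with
$s+F^\top\beta+A^\top\mu=0$ and $\beta^\top(Fx-u)=0$. Moreover, each component
$\mu_k$ maximizes $\mu_k(Ax-b+y)_k$ over $[0,M]$. Define $x',s',\beta'$ in the same
way for $\mu'\in\partial p_i(y')$. Conformality of $f_i$ gives
$s-s'=H^\top\alpha$ with $\alpha_k(H(x-x'))_k\ge0$ for all $k$. Put
\[
\zeta=(\alpha,\ \beta-\beta',\ \mu-\mu'),\qquad
\xi=\big(H(x-x'),\ F(x-x'),\ A(x-x')+y-y'\big).
\]
The conditions just listed imply that $\zeta_k\xi_k\ge0$ for every $k$, and that
$\zeta$ lies in the subspace $\mathcal K=\ker[H^\top\ F^\top\ A^\top]$.

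A nonzero vector of $\mathcal K$ is called elementary if its support is minimal.
Up to scaling there are finitely many elementary vectors. Every
$\zeta\in\mathcal K$ is a sum of elementary vectors $\zeta^l$ such that
$\zeta^l_k\zeta_k>0$ whenever $\zeta^l_k\ne0$ \citep{rock69}. Let $c^l$ be the
last block of $\zeta^l$. Then $\mu-\mu'=\sum_lc^l$, and
\[
(c^l)^\top(y-y')=(\zeta^l)^\top\xi\ge0,
\]
where the equality holds because $\zeta^l\in\mathcal K$. Hence the normalized
nonzero last blocks of the elementary vectors form a set of directions for $p_i$.
This set depends only on $H$, $F$ and $A$.
\end{proof}

\subsection{Lyapunov function derivation}

Let $P_a$ be the orthogonal projection onto the hyperplane $a^\perp$. Given a
finite set $\cA$ of nonzero vectors, an \emph{$\cA$-path} is a sequence
$v_0,\dots,v_n$ with $v_{k+1}=P_{a_k}v_k$ and $a_k\in\cA$. Its length is
$\sum_k\|v_{k+1}-v_k\|$. Such lengths are known to be bounded \citep{gt19}; we
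include a short proof.

\begin{lemma}\label{lem:length}
There is a constant $K$, depending only on $\cA$, such that the length $\ell$ of
every $\cA$-path satisfies $\ell^2\le K(\|v_0\|^2-\|v_n\|^2)$.
\end{lemma}

\begin{proof}
We use induction on $|\cA|$, the empty case being trivial. Let $K'$ be valid for
all proper subsets of $\cA$. The component of $v_k$ orthogonal to
$\operatorname{span}\cA$ is constant and affects neither side, so assume
$v_0\in\operatorname{span}\cA$. By compactness there is $\theta>0$ with
$\max_{a\in\cA}\|u-P_au\|\ge\theta\|u\|$ on this span.

Cut the path into consecutive blocks, each ending as soon as it has used every
element of $\cA$, and a remainder that uses a proper subset. Consider a block of
length $\ell'$ from $u$ to $u'$. All its steps but the last use a proper subset of
$\cA$. The squared length of the last step equals the decrease of the squared norm
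in that step. The Cauchy--Schwarz inequality gives
\[
\ell'^2\le(K'+1)(\|u\|^2-\|u'\|^2)\le2(K'+1)\|u\|\,(\|u\|-\|u'\|).
\]
The block meets every hyperplane $a^\perp$, so $\ell'\ge\theta\|u\|$. Therefore
$\ell'\le\frac{2(K'+1)}\theta(\|u\|-\|u'\|)$. Sum over the blocks, add the
remainder, and use $(\|v_0\|-\|v_n\|)^2\le\|v_0\|^2-\|v_n\|^2$. This gives the
claim with $\sqrt K=2(K'+1)/\theta+\sqrt{K'}$.
\end{proof}

We can now construct the set. Let $\mathbf u_i$ be the $i$-th unit vector and let
$\Reff=\max_{i,j}(\mathbf u_i-\mathbf u_j)^\top L^\dagger(\mathbf u_i-\mathbf u_j)$
be the largest effective resistance in $\GG$. It is at most the diameter of $\GG$,
and $|\EE|\Reff\ge2$ is the largest commute time of the random walk on $\GG$.

\begin{lemma}\label{lem:body}
Let problem \eqref{eq:primal} be conformal. There are a compact convex set
$\BB\subset\real^{S|\EE|}$ containing $0$ and a number $\tau\ge1$, depending only
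on $\GG$ and the sets $\CC_i$, with the following properties.
\begin{enumerate}
\item[(i)] $\|w\|\le\tau\sqrt{S|\EE|}$ for all $w\in\BB$.
\item[(ii)] If $v\in\real^{S|\EE|}$ and $w$ maximizes $v^\top w$ over $\BB$, then
for all $i$ and all $c\in\CC_i$,
\[
c^\top\Pi_iv<0\quad\Longrightarrow\quad c^\top\Pi_iw\le-d_i .
\]
\end{enumerate}
If $S=1$, one can take $\tau=|\EE|\Reff$.
\end{lemma}

\begin{proof}
Let $\cA$ consist of the vectors $\Pi_i^\top c$ with $c\in\CC_i$, which are
nonzero. Let $\sigma(v)$ be the supremum of the lengths of the $\cA$-paths starting
at $v$. It is a supremum of seminorms, and $\sigma(v)\le\sqrt K\|v\|$ by
Lemma~\ref{lem:length}. Hence $\sigma$ is the support function of a compact convex
set $\BB_0$ containing $0$. By definition,
$\sigma(v)\ge\|v-P_av\|+\sigma(P_av)$ for $a\in\cA$. So, if $w$ maximizes
$v^\top w$ over $\BB_0$,
\[
w^\top(v-P_av)\ge\sigma(v)-\sigma(P_av)\ge\|v-P_av\| .
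\]
Since $v-P_av=(a^\top v)a/\|a\|^2$, the inequality $a^\top v<0$ implies
$a^\top w\le-\|a\|$. Multiplying $\BB_0$ by the largest of the ratios
$d_i/\|\Pi_i^\top c\|$ gives a set that satisfies (ii), and (i) holds for some
$\tau\ge1$.

For $S=1$ we give an explicit set. Let $\pi=(d_1,\dots,d_N)^\top/|\EE|$ and
\[
\Theta_{ij}=(\mathbf u_i-\pi)^\top L^\dagger(\mathbf u_j-\pi),\qquad
\Delta_{ij}=|\EE|(\Reff-\Theta_{ij}).
\]
The vector $\mathbf u_i-\pi$ is a convex combination of the vectors
$\mathbf u_i-\mathbf u_k$, so $\Theta_{ii}\le\Reff$. As $\Theta$ is positive
semidefinite, $|\Theta_{ij}|\le\Reff$. Thus $\Delta$ is symmetric and
$0\le\Delta_{ij}\le2|\EE|\Reff$. Since $LL^\dagger(\mathbf u_j-\pi)=\mathbf u_j-\pi$,
\begin{equation}\label{eq:harmonic}
\sum_{k\in\nbrs_i}(\Delta_{ij}-\Delta_{kj})=-|\EE|\,(\mathbf u_j-\pi)_i=d_i
\qquad\text{for } i\ne j .
\end{equation}
Define
\[
\mathcal P=\{\psi\in\real^N:\psi_i-\psi_j\le\Delta_{ij}\text{ for all } i,j\},
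\qquad \BB=\tfrac12\Pi^\top\mathcal P .
\]
The set $\BB$ is a polyhedron containing $0$. Every entry of each of its points has
modulus at most $|\EE|\Reff$, which gives compactness and (i).

Let $w=\frac12\Pi^\top\psi$, $\psi\in\mathcal P$, be a maximizer. Then $\psi$
maximizes $(\Pi v)^\top\psi$ over $\mathcal P$. If $\Pi_iv>0$, the entry $\psi_i$
cannot be increased, so $\psi_i-\psi_j=\Delta_{ij}$ for some $j\ne i$. Also
$\psi_k-\psi_j\le\Delta_{kj}$ for all $k$, including $k=j$. By \eqref{eq:harmonic},
\[
\Pi_iw=\sum_{k\in\nbrs_i}(\psi_i-\psi_k)\ge\sum_{k\in\nbrs_i}(\Delta_{ij}-\Delta_{kj})=d_i .
\]
This is (ii) for $c=-1$. The case $c=1$ follows from $\BB=-\BB$.
\end{proof}

For the rest of this section all step-sizes are positive, and we put
$\gamma_{-1}=0$. For a conformal problem, our Lyapunov function is
\[
V_t=\min_{w\in\BB}\ \eta(\Lambda^t-3M\gamma_{t-1}w).
\]
It is used only in the analysis. Since $M\|w\|\le\tau G$ on $\BB$,
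\begin{equation}\label{eq:sandwich}
V_0=e_0,\qquad 0\le V_t\le e_t\le V_t+3\tau G^2\gamma_{t-1}.
\end{equation}
In contrast with \eqref{eq:fejer}, the next inequality has an error term only when
the step-size decreases.

\begin{lemma}\label{lem:descent}
Let problem \eqref{eq:primal} be conformal. For each $t\ge0$ there are a point
$Z_t$ with $\eta(Z_t)=V_{t+1}$ and a subgradient $v_t\in\partial\eta(Z_t)$ such that
\begin{equation}\label{eq:descent}
V_{t+1}\le V_t-\gamma_t\|v_t\|^2+3\tau G\,[\gamma_{t-1}-\gamma_t]_+\|v_t\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ attain the minimum that defines $V_{t+1}$, and put
$Z=\Lambda^{t+1}-3M\gamma_tw$. By the optimality condition there is
$v\in\partial\eta(Z)$ such that $w$ maximizes $v^\top w$ over $\BB$. Write
$v=\Pi^\top\nu$ with $\nu_i\in\partial p_i(\Pi_iZ)$. The update gives
\begin{equation}\label{eq:diff}
\Lambda^t-Z=\gamma_t(\Pi^\top\mu^t+3Mw).
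\end{equation}
By conformality, $\mu_i^t-\nu_i$ is a nonnegative combination of directions
$c\in\CC_i$ with $c^\top\Pi_i(\Lambda^t-Z)\ge0$. For such a direction,
\eqref{eq:diff} and $\|c\|_1=1$ give
\[
0\le2\sum_{j\in\nbrs_i}c^\top(\mu_i^t-\mu_j^t)+3Mc^\top\Pi_iw
\le2Md_i+3Mc^\top\Pi_iw .
\]
Hence $c^\top\Pi_iw>-d_i$, and Lemma~\ref{lem:body}(ii) forces
$c^\top\Pi_iv\ge0$. Consequently,
\begin{equation}\label{eq:key}
v^\top\Pi^\top\mu^t-\|v\|^2=\sum_{i=1}^N(\mu_i^t-\nu_i)^\top\Pi_iv\ge0 .
\end{equation}
Let $w'$ attain the minimum that defines $V_t$. We use the subgradient inequality
at $Z$, then \eqref{eq:diff}, \eqref{eq:key} and $v^\top w'\le v^\top w$:
\[
V_t\ge V_{t+1}+v^\top(\Lambda^t-Z-3M\gamma_{t-1}w')
\ge V_{t+1}+\gamma_t\|v\|^2-3(\gamma_{t-1}-\gamma_t)Mv^\top w .
\]
Finally, $0\le Mv^\top w\le\tau G\|v\|$ by $0\in\BB$ and Lemma~\ref{lem:body}(i).
\end{proof}

\subsection{Convergence}

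We need one elementary fact about sequences, after which we can bound the last
iterate for arbitrary step-sizes.

\begin{lemma}\label{lem:rec}
Suppose that $u_0,\dots,u_T>0$ and $u_{t+1}+\beta_tu_{t+1}^2\le u_t$ for $t<T$,
where $0<\beta_t\le\bar\beta$. Then $u_T\le(1+\bar\beta u_0)/\sum_{t<T}\beta_t$.
\end{lemma}

\begin{proof}
Sum the inequalities
$\frac1{u_{t+1}}-\frac1{u_t}\ge\frac{\beta_t}{1+\beta_tu_{t+1}}
\ge\frac{\beta_t}{1+\bar\beta u_0}$.
\end{proof}

\begin{proposition}\label{prop:general}
Let problem \eqref{eq:primal} be conformal and let $0<\gamma_t\le\bg$. For every
$T\ge1$,
\begin{equation}\label{eq:general}
e_T\le\frac{2D_0^2+\bg e_0}{\sum_{t<T}\gamma_t}
+\frac92\tau^2G^2\sum_{t=1}^{T-1}\frac{[\gamma_{t-1}-\gamma_t]_+^2}{\gamma_t}
+3\tau G^2\gamma_{T-1}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\varepsilon_t=\frac92\tau^2G^2[\gamma_{t-1}-\gamma_t]_+^2/\gamma_t$, so that
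$\varepsilon_0=0$, and let $u_t=V_t-\sum_{k<t}\varepsilon_k$. Young's inequality in
\eqref{eq:descent} gives $u_{t+1}\le u_t-\frac12\gamma_t\|v_t\|^2$. By
\eqref{eq:sandwich}, it suffices to bound $u_T$ by the first term of
\eqref{eq:general}.

We may assume $u_T>0$. Then $0<u_{t+1}\le\min\{V_{t+1},e_0\}$ for $t<T$. Convexity
and Lemma~\ref{lem:basic}(ii) give
$V_{t+1}\le\|v_t\|\delta(Z_t)\le\|v_t\|D(V_{t+1})$. Both $D(e)$ and $e/D(e)$ are
nondecreasing in $e$, so
\[
\|v_t\|\ge\frac{V_{t+1}}{D(V_{t+1})}\ge\frac{u_{t+1}}{D(u_{t+1})}\ge\frac{u_{t+1}}{D_0}.
\]
Now apply Lemma~\ref{lem:rec} with $\beta_t=\gamma_t/(2D_0^2)$.
\end{proof}

Bound \eqref{eq:general} favors steps that start at a constant size and decrease
gently to zero. For $\bg>0$ and $T=2n$ with $n\ge2$, we choose
\begin{equation}\label{eq:steps}
\gamma_t=\begin{cases}
\bg\,(1-t/n)^2, & 0\le t<n,\\[2pt]
\bg\,(T-t)/(n+1)^{3/2}, & n\le t<T.
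\end{cases}
\end{equation}
The first phase produces the fast rate. The second is the rule of
Proposition~\ref{prop:zg}, and it covers the problems that are not conformal.

We say that the problem has \emph{growth of order $r>1$} if there are
$\alpha,\bar\eta>0$ such that $\eta\ge\alpha\delta^r$ on $\{\eta\le\bar\eta\}$. As
$\delta$ is bounded on sublevel sets, the inequality then holds on every sublevel
set, possibly with a smaller $\alpha$. Recall that $r'=r/(r-1)$. We come to our main
result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:convex} and~\ref{ass:slater} hold, let
$M>\|\mu^\star\|_\infty$, and let $\bg>0$ be arbitrary. The following statements
hold for every initialization of RSDD and every choice of local primal-dual
solutions.
\begin{enumerate}
\item[(i)] With step-sizes \eqref{eq:steps}, every problem satisfies
$e_T\le\sqrt2R^2/(\bg\sqrt T)$, with $R$ as in Lemma~\ref{lem:bounded}.
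\item[(ii)] With the same step-sizes, every conformal problem satisfies
\[
e_T\le\frac1T\Big(\frac{12D_0^2}{\bg}+6e_0+105\,\bg\,\tau^2G^2\Big).
\]
In particular, this holds for every problem with $S=1$, with $\tau=|\EE|\Reff$. It
holds for every $S$ if all agents are as in Lemma~\ref{lem:class}(b).
\item[(iii)] If the problem is conformal and has growth of order $r$, then for any
fixed $\kappa\ge r'$ the step-sizes $\gamma_t=\bg\,T^{-\kappa t/T}$ give
$e_T=O\big((\ln T/T)^{r'}\big)$.
\end{enumerate}
In each case the cost error $|\sum_if_i(x_i^T)-f^\star|$ and the violation
$\|[\sum_ig_i(x_i^T)]_+\|_1$ obey the same rate.
\end{theorem}

\begin{proof}
All the step-sizes are at most $\bg$, so Lemma~\ref{lem:bounded} applies. The last
statement of the theorem is Lemma~\ref{lem:basic}(iii).

(i) We have $\delta(\Lambda^n)\le R$ and $R/\bg\ge G$. Proposition~\ref{prop:zg},
applied from $\Lambda^n$ with $B=R/\bg$, gives $e_T\le R^2/(\bg\sqrt{n+1})$.

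(ii) We estimate the terms of \eqref{eq:general}. The first phase gives
$\sum_t\gamma_t\ge\bg n/3=\bg T/6$. The step-size does not decrease at $t=n$,
because $n^2\ge n+1$. Hence
\[
\sum_{t=1}^{T-1}\frac{[\gamma_{t-1}-\gamma_t]_+^2}{\gamma_t}
=\frac{\bg}{n^2}\sum_{k=1}^{n-1}\frac{(2k+1)^2}{k^2}
+\frac{\bg}{(n+1)^{3/2}}\sum_{k=1}^{n-1}\frac1k
\le\frac{9\bg}n+\frac{2\bg}n=\frac{22\bg}T .
\]
Also $\gamma_{T-1}\le2\bg/T$. The claim follows from $\tau\ge1$.

(iii) All constants in this part are independent of $T\ge2$. By
\eqref{eq:sandwich} and Lemma~\ref{lem:bounded}, $V_t\le GR$. Let $\alpha$ be a
growth constant on $\{\eta\le GR\}$, and put $c=\alpha^{1/r}$ and
$u_t=V_t^{1/r'}$. From $V_{t+1}\le\|v_t\|\delta(Z_t)$ we get $\|v_t\|\ge cu_{t+1}$.
With $\vartheta=6\tau G(T^{\kappa/T}-1)=O(\ln T/T)$, inequality
\eqref{eq:descent} gives
\[
V_{t+1}\le V_t-\gamma_t\|v_t\|\big(\|v_t\|-\vartheta/2\big).
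\]
Suppose that $cu_T>\vartheta$. Whenever $cu_{t+1}>\vartheta$, we obtain
\[
u_t^{r'}-u_{t+1}^{r'}\ge\tfrac12c^2\gamma_tu_{t+1}^2,
\]
and in particular $cu_t>\vartheta$. By backward induction this holds for all
$t<T$. The left side is at most $r'(GR)^{1/r}(u_t-u_{t+1})$ by the mean value
theorem. Lemma~\ref{lem:rec} then gives $u_T=O(1/\sum_{t<T}\gamma_t)$, where
\[
\sum_{t<T}\gamma_t=\bg\,\frac{1-T^{-\kappa}}{1-T^{-\kappa/T}}\ge\frac{\bg T}{2\kappa\ln T}.
\]
So $u_T=O(\ln T/T)$, and this is also true if $cu_T\le\vartheta$. Since
$\gamma_{T-1}=O(T^{-\kappa})$, the claim follows from \eqref{eq:sandwich}.
\end{proof}

\begin{remark}[Constants]
Rule \eqref{eq:steps} needs no knowledge of the problem or of the graph. If $\bg$ is
tuned to $D_0/(3\tau G)$, then (ii) and $e_0\le GD_0$ give $e_T\le77\tau GD_0/T$.
For $S=1$, the usual factor $1/\sqrt T$ is thus replaced, up to an absolute
constant, by the commute time divided by $T$. In the monotropic case $\tau$ does not
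depend on the functions $\phi_k$ or on the right-hand sides, but our bound on it
can be very large.
\end{remark}

\begin{remark}[Unknown horizon]
Use \eqref{eq:steps} in consecutive cycles of lengths $4,8,16,\dots$, without
resetting $\Lambda$, in the manner of warm restarts \citep{lh17}.
Lemma~\ref{lem:bounded} applies to the whole run. Thus (i) holds for each cycle
with the same $R$, and (ii) holds with $GR$ and $D(GR)$ in place of $e_0$ and
$D_0$. At any time $t\ge4$ the last completed cycle has length at least $t/4$.
Agents that keep the solution from the end of that cycle therefore have error
$O(1/t)$ on conformal problems and $O(1/\sqrt t)$ on all problems.
\end{remark}

\begin{remark}[Quadratic programs]
A convex quadratic function is a sum of squares of linear forms plus an affine
term, so linearly constrained convex quadratic programs are conformal. For them
$\eta$ is piecewise linear-quadratic \citep[Chapter~11]{rw98}, and such a convex
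function has growth of order $2$ \citep{li95}. Part (iii) gives
$e_T=O(\ln^2T/T^2)$. This covers the numerical example of \citet{nn17}.
\end{remark}

\section{Worst-Case Examples}\label{sec:lower}

We now show that no exponent in Theorem~\ref{thm:main} can be improved. The
examples have two agents joined by one link, $M=2$, and
\[
X_1=X_2=Q=[-2,2]^S,\quad g_1(x)=g_2(x)=-x,\quad
f_1(x)=\1^\top x+\tfrac12h(x),\quad f_2(x)=\1^\top x .
\]
Here $h$ is convex, $h\ge h(0)=0$, and $|h(x)-h(x')|\le2\|x-x'\|_1$ on $Q$. We call
these \emph{test problems}. They satisfy Assumptions~\ref{ass:convex}
and~\ref{ass:slater}, with $f^\star=0$ and $\mu^\star=\1$. We consider only runs
with $\|\Lambda^0\|\le1$, so that $G$, $D_0$ and $e_0$ are bounded in terms of $S$
alone.

Since $f_1(x)+M\1^\top[y-x]_+=\1^\top y+\frac12h(x)+\|y-x\|_1$, for $y\in Q$ we have
$p_1(y)=\1^\top y+\frac12h(y)$, and likewise $p_2(y)=\1^\top y$. Write
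$y^t=y_1^t=-y_2^t$. As long as $y^t$ is in the interior of $Q$, RSDD reads
\[
y^{t+1}=y^t-\gamma_ts^t,\qquad e_t=\tfrac12h(y^t),
\]
where $s^t$ may be any element of $\partial h(y^t)$. Our lower bounds use this
freedom in the choice of the multipliers.

\begin{theorem}\label{thm:lower}
The following statements hold for every choice of $\gamma_0,\dots,\gamma_{T-1}\ge0$.
\begin{enumerate}
\item[(i)] For $S=1$, some run on some test problem has $e_T\ge1/(8T)$, and some run
on some test problem has $e_T\ge1/(8+8\sum_{t<T}\gamma_t)$.
\item[(ii)] For every $S\ge2$, some run on some test problem has
$e_T\ge1/(512\sqrt T)$.
\item[(iii)] For each $r>1$ there is a fixed test problem with $S=1$ and growth of
order $r$ on which some run has $e_T\ge c_rT^{-r'}$.
\item[(iv)] For each $r\ge2$ there is a fixed test problem with $S=2$ and growth of
order $r$ on which, if $T\ge T_r$, some run has $e_T\ge c_r(\sqrt T\ln^2T)^{-r'}$.
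\end{enumerate}
The problems in (iii) and (iv), and the constants $c_r,T_r>0$, depend only on $r$.
\end{theorem}

\begin{proof}
Below, $\phi$ is a convex, nondecreasing, differentiable function on $[0,\infty)$
with $\phi(0)=0$ and $\phi'\le1$ on $[0,2]$. One such function is
$\phi_r(y)=\frac1r(y/2)^r$.

\emph{Removing the long steps.} Each $h$ below satisfies
$-\beta\mathbf u_S\in\partial h(0)$ for all $\beta\in[0,1]$. Fix
$0<z\le\hat\gamma\le1$. If all step-sizes are smaller than $\hat\gamma$, start at
$y^0=z\mathbf u_S$. Otherwise start at $0$, choose $s^t=0$ before the last index $k$
with $\gamma_k\ge\hat\gamma$, and choose $s^k=-(z/\gamma_k)\mathbf u_S$. In both cases
$y^T$ is obtained from $z\mathbf u_S$ by at most $T$ steps, all with step-size smaller
than $\hat\gamma$.

\emph{One constraint.} Let $h(y)=[-y]_++\phi([y]_+)$. Suppose that
$\phi'(z)\le1/(2T)$ and take $\hat\gamma=z$. Each remaining step decreases $y$ by at
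most $z/(2T)$, so $y^T\in[z/2,z]$ and $e_T\ge\frac12\phi(z/2)$. The choice
$\phi(y)=y/(2T)$, $z=1$ gives the first claim of (i). The choice $\phi=\phi_r$,
$z=T^{-1/(r-1)}$ gives the bound in (iii). For the second claim of (i), take
$\phi(y)=y/(2+2\sum_t\gamma_t)$ and simply start at $y^0=1$; then $y^T\ge1/2$.

\emph{Two constraints.} Write $y=(\xi,\zeta)$. For $b_j,\theta_j\in(0,1]$ with
$\sum_jb_j\le1$, let
\[
h(\xi,\zeta)=|\xi|+\sum_jb_j\big[|\xi|-\theta_j\zeta\big]_+
+[-\zeta]_++[\zeta-1]_++\phi([\zeta]_+).
\]
This defines a test problem. At a point with $\zeta>0$, let
$J=\{j:|\xi|>\theta_j\zeta\}$ and take $\varsigma\in\{-1,1\}$ with
$\varsigma\xi=|\xi|$. We use the subgradient
\[
s_1=\varsigma\Big(1+\sum_{j\in J}b_j\Big),\qquad
s_2=\phi'(\zeta)+\chi-\sum_{j\in J}b_j\theta_j,
\]
where $\chi=1$ if $\zeta>1$ and $\chi=0$ otherwise. Take $\hat\gamma=1/4$. Suppose that
$z\in(0,1/4]$, $\epsilon=\phi'(z)$ and an index $k$ satisfy
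\begin{equation}\label{eq:conditions}
\phi'(\zeta)\le\zeta/4\ \text{ on }[z,2],\qquad
b_k\theta_k\ge3\epsilon,\qquad 16T\epsilon\theta_k\le1 .
\end{equation}
We claim that, after $m\le T$ steps from $(0,z)$,
\begin{equation}\label{eq:invariant}
|\xi|\le\tfrac12,\qquad \zeta\le\tfrac54,\qquad
\Psi:=\zeta+\epsilon|\xi|\ge\tfrac z2-2m\epsilon\theta_kz .
\end{equation}
By \eqref{eq:conditions}, these bounds imply $\zeta\ge z/2-z/8-\epsilon/2\ge z/4$. In
particular $\zeta>0$ and $y$ is in the interior of $Q$.

The claim is true for $m=0$. Consider a further step of size $\gamma<1/4$, and mark
the new values by a superscript $+$. Since $1\le\varsigma s_1\le2$,
\[
\max\{|\xi|-2\gamma,\ \gamma-|\xi|\}\le|\xi^+|\le\tfrac12 .
\]
The coordinate $\zeta$ increases by at most $1/4$, and only if $\zeta\le1$. For
$\Psi$ there are three cases.
\begin{itemize}
\item If $\zeta\ge z$, then $s_2\le2\zeta$, so $\Psi^+\ge\zeta^+\ge\zeta/2\ge z/2$.
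\item If $\zeta<z$ and $k\in J$, then $s_2\le-2\epsilon$, so
$\Psi^+\ge\zeta+2\epsilon\gamma+\epsilon(|\xi|-2\gamma)=\Psi$.
\item If $\zeta<z$ and $k\notin J$, then $s_2\le\epsilon$ and $|\xi|\le\theta_kz$, so
$\Psi^+\ge\zeta-\epsilon\gamma+\epsilon(\gamma-|\xi|)\ge\Psi-2\epsilon\theta_kz$.
\end{itemize}
This proves \eqref{eq:invariant}, and hence $e_T\ge\frac12\phi(z/4)$.

For (ii), take $\epsilon=1/(16\sqrt T)$, $\phi(\zeta)=\epsilon\zeta$, $z=1/4$, and a
single term with $b_1=1$ and $\theta_1=3\epsilon$. Then \eqref{eq:conditions} holds and
$e_T\ge\epsilon/32$. If $S>2$, let $h$ depend on the last two coordinates only.

For (iv), take $\phi=\phi_r$, $b_j=1/(j(j+1))$ and $\theta_j=2^{-j}$ for $j\ge1$. Let
$k$ be the least integer with $4^k\ge3T$. Put $\epsilon=b_k\theta_k/3$, which has order
$1/(\sqrt T\ln^2T)$, and $z=2(2\epsilon)^{1/(r-1)}$. Then $\phi'(z)=\epsilon$,
conditions \eqref{eq:conditions} hold, and $z\le1/4$ for large $T$. The lower bound
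$\frac12\phi_r(z/4)$ is a constant multiple of $\epsilon^{r'}$.

Finally, in (iii) and (iv) the function $h$ is at least a constant multiple of
$\|y\|^r$ on $Q$. By convexity the minimizers of $\eta$ are the points with $y=0$, and
$y\in Q$ on small sublevel sets. As $\delta=\|y\|/\sqrt2$, both problems have growth of
order $r$.
\end{proof}

Square-summable step-sizes satisfy $\sum_{t<T}\gamma_t=O(\sqrt T)$. By (i), the
step-sizes allowed in \citep{nn17} therefore leave a worst-case error of order at
least $1/\sqrt T$, even for $S=1$. By (iv) with $r>2$, there is a single problem with
$S=2$ on which no step-sizes guarantee $O(1/T)$. Thus conformality cannot be dropped
from Theorem~\ref{thm:main}(ii).

\section{Conclusions}

We have determined the best worst-case rate of RSDD over all predetermined
step-sizes. Under the original assumptions it is $\Theta(1/T)$ with one coupling
constraint and $\Theta(1/\sqrt T)$ with two or more, and one rule attains both. The
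fast rate extends to conformal problems with any number of constraints, and for these
problems the exponent under a growth condition is doubled as well. The local problems
and the messages of the algorithm are unchanged. We have not determined the optimal
dependence of the constants on the network, nor whether the logarithm in
Theorem~\ref{thm:main}(iii) is needed.

\begin{thebibliography}{99}\small

\bibitem[Altschuler and Parrilo(2025)]{ap25}
J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver stepsize
schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.

\bibitem[Beretta et~al.(2026)]{beretta26}
G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice. A minimax analysis of the last
iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

\bibitem[Block and Levin(1970)]{block70}
H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a
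system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.

\bibitem[Camisa et~al.(2021)]{camisa21}
A.~Camisa, F.~Farina, I.~Notarnicola, and G.~Notarstefano. Distributed
constraint-coupled optimization via primal decomposition over random time-varying
graphs. \emph{Automatica}, 131:109739, 2021.

\bibitem[Coppersmith et~al.(1993)]{ctw93}
D.~Coppersmith, P.~Tetali, and P.~Winkler. Collisions among random walks on a graph.
\emph{SIAM J. Discrete Math.}, 6:363--374, 1993.

\bibitem[Gelfand et~al.(2010)]{gelfand10}
A.~Gelfand, Y.~Chen, L.~van der Maaten, and M.~Welling. On herding and the perceptron
cycling theorem. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[G\"unt\"urk and Thao(2019)]{gt19}
C.~S. G\"unt\"urk and N.~T. Thao. Unrestricted iterations of relaxed projections in
Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv
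preprint, 2019.

\bibitem[Hochbaum and Shanthikumar(1990)]{hs90}
D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder
than linear optimization. \emph{J. ACM}, 37:843--862, 1990.

\bibitem[Jain et~al.(2021)]{jain21}
P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information
theoretically optimal. \emph{SIAM J. Optim.}, 31:1108--1130, 2021.

\bibitem[Johnstone and Moulin(2020)]{jm20}
P.~R. Johnstone and P.~Moulin. Faster subgradient methods for functions with H\"olderian
growth. \emph{Mathematical Programming}, 180:417--450, 2020.

\bibitem[Li(1995)]{li95}
W.~Li. Error bounds for piecewise convex quadratic programs and applications.
\emph{SIAM J. Control Optim.}, 33:1510--1529, 1995.

\bibitem[Liu et~al.(2024)]{liu24}
C.~Liu, X.~Tan, X.~Wu, D.~V. Dimarogonas, and K.~H. Johansson. Achieving violation-free
distributed optimization under coupling constraints. arXiv:2404.07609, 2024.

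\bibitem[Loshchilov and Hutter(2017)]{lh17}
I.~Loshchilov and F.~Hutter. SGDR: Stochastic gradient descent with warm restarts. In
\emph{International Conference on Learning Representations}, 2017.

\bibitem[Nedi\'c et~al.(2018)]{nedic18}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Improved convergence rates for distributed
resource allocation. In \emph{IEEE Conference on Decision and Control}, 2018.
arXiv:1706.05441.

\bibitem[Notarnicola and Notarstefano(2017)]{nn17}
I.~Notarnicola and G.~Notarstefano. A duality-based approach for distributed
optimization with coupling constraints. In \emph{IFAC World Congress}, 2017.
arXiv:1804.09105.

\bibitem[Notarnicola and Notarstefano(2020)]{nn20}
I.~Notarnicola and G.~Notarstefano. Constraint-coupled distributed optimization: A
relaxation and duality approach. \emph{IEEE Trans. Control Netw. Syst.}, 7:483--492,
2020.

\bibitem[Qiu et~al.(2025)]{qiu25}
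C.~Qiu, Y.~Qian, Z.~Lin, and Y.~A. Shamash. An accelerated distributed optimization with
equality and inequality coupling constraints. arXiv:2511.19708, 2025.

\bibitem[Rockafellar(1969)]{rock69}
R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In
\emph{Combinatorial Mathematics and Its Applications}, pages 104--127. University of
North Carolina Press, 1969.

\bibitem[Rockafellar and Wets(1998)]{rw98}
R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[Wang(2025)]{wang25}
A.~L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error
bounds. arXiv:2512.13863, 2025.

\bibitem[Wu et~al.(2023)]{wu23}
X.~Wu, H.~Wang, and J.~Lu. Distributed optimization with coupling constraints.
\emph{IEEE Trans. Autom. Control}, 68, 2023. arXiv:2102.12989.

\bibitem[Yang and Lin(2018)]{yang18}
T.~Yang and Q.~Lin. RSG: Beating subgradient method without smoothness and strong
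convexity. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem[Zamani and Glineur(2025)]{zg25}
M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient
methods. \emph{SIAM J. Optim.}, 35, 2025. Theorem numbering as in arXiv:2307.11134.

\end{thebibliography}
\end{document}
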